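\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Pb}{P_{\mathrm{blk}}}

\begin{document}

\title{Cooperative Content Push via Energy Harvesting Small Cells with Mobile Users: Energy Pooling and a Cube-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A small-cell base station (SBS) that pushes contents to user storage moves its harvested energy forward in time. This paper shows that, with mobile users and coded packets, push also moves energy between cells, and determines how well this can be done. We consider SBSs with separate batteries, a changing library of $N$ contents with Zipf exponent in $(0,1)$, and a large population of untracked users who follow a fixed Markov chain. A pushed packet may be any function of the contents. A request is served by exact decoding of earlier pushes or by unicast. We find the minimum blocking probability as $N\to\infty$. It is the value of a convex program, and a coded threshold-based policy attains it with batteries of order $N^{1/3}\log N$ and contents of at least $3\log_2N$ bits. If the cells differ only in their harvest rates, and these lie in an explicit interval, the limit equals that of a network with a lossless power grid. Two further results hold when the limit is positive and no optimal solution has equal push rates in all cells. First, uncoded push stays bounded away from the limit. Second, the minimum blocking probability exceeds the value of the finite-$N$ program by $\Theta(N^{-1/3})$. The lower bound holds for all codes, even with infinite batteries.
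\end{abstract}

\section{Introduction}
Small-cell base stations (SBSs) that run on harvested energy face two mismatches. Energy arrives at times when there is little traffic, and it arrives in cells that do not need it. Content push addresses the first mismatch: an SBS broadcasts popular contents while it has energy, and later requests are served from user storage \cite{green}. Gong, Zhou, Zhou and Niu \cite{gong} formulated the choice among push, unicast and sleep in one cell as a Markov decision process. They also derived the blocking probabilities of threshold-based policies with an infinite battery, and named cooperative push by several SBSs as a future direction. In their model all users hold the same pushed contents. This fails once users move between cells that push at different rates.

The second mismatch has been treated by transferring energy between nodes \cite{gurakan,chia} and by steering traffic to cells with spare energy \cite{steer}. These methods need a power link or overlapping coverage. On the other hand, mobility can carry data across a network \cite{gt}, and coding lets a receiver combine packets from several senders \cite{byers}. Coded placement in SBS caches is studied in \cite{femto}, and in \cite{poularakis} for mobile users. Those works optimize the storage of a given library within a given family of codes. They do not bound what an arbitrary code can achieve when every transmission is paid for locally and the library keeps changing.

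In this paper, we determine that limit. We take the library dynamics and the three actions of \cite{gong}, let the users move among several cells, and allow a pushed packet to be any function of the contents. Every packet that a user collects in a sunny cell can then help in a shaded one. The price is that users collect different numbers of packets, and the network does not know these numbers. A code that hides the differences must either send redundant packets or make users wait before decoding, while the contents expire. Our main result is the exact order of this price.

The closest converse results concern simpler problems. Sanghavi \cite{sanghavi} bounds the fraction of symbols that rateless codes recover before they finish, under iterative decoding. Beimel, Dolev and Singer \cite{rt} study codes whose packets are decoded at once or discarded. Joshi, Kochman and Wornell \cite{joshi} study throughput against in-order decoding delay. Kochman, Ordentlich and Polyanskiy \cite{kop} prove an $n^{-1/2}$ penalty in expected distortion for a single block of length $n$ on a binary symmetric channel. A push policy has no blocks and no prescribed order. It may spread a content over a long time, mix it nonlinearly with others, or abandon it. We handle this freedom with the AND-testing theorem of Filmus, Lifshitz, Minzer and Mossel \cite{flmm}.

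The results below assume $N$ contents with Zipf exponent in $(0,1)$, a fixed Markov mobility model, untracked users and exact decoding. The achievability statements need batteries of order $N^{1/3}\log N$ and contents of at least $3\log_2N$ bits.
\begin{itemize}
\item We find the minimum blocking probability over all policies and codes as $N\to\infty$ (Theorem~\ref{thm:limit}). If the cells differ only in their harvest rates, and these lie in an explicit interval, a lossless power grid would not improve it (Corollary~\ref{cor:pool}).
\item If the limit is positive and requires unequal push rates, no uncoded policy approaches it, even with central control and infinite batteries (Theorem~\ref{thm:uncoded}).
\item Under the same condition, the minimum blocking probability exceeds the value of an explicit finite-$N$ program by $\Theta(N^{-1/3})$ (Theorem~\ref{thm:rate}). The converse rests on a lower bound for the gap between packets received and contents decoded on an erasure channel without feedback (Lemma~\ref{lem:lag}).
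\end{itemize}

Section~\ref{sec:model} describes the network. Section~\ref{sec:limit} derives the limit and the policy that attains it. Section~\ref{sec:unequal} treats uncoded push and the rate of convergence. Section~\ref{sec:num} evaluates an example, and Section~\ref{sec:concl} lists open questions. The longer proofs are in the appendices.

\section{System Model and Problem Formulation}\label{sec:model}
There are $S$ small cells with disjoint coverage. Time is divided into slots $t=1,2,\ldots$. Batteries and user storage are initially empty.

\subsection{Content Popularity Model}
The library is a ranked list of $N$ contents. Each content is an independent uniform string of $F$ bits, and entropy is measured in units of $F$ bits. Rank $i$ has popularity
\begin{equation}
f_i=\frac{i^{-v}}{\sum_{j=1}^Nj^{-v}},\qquad 0<v<1 .
\end{equation}
The list changes as in \cite{gong}. At the end of each slot, with probability $p_c\in(0,1]$, a uniformly chosen content leaves, the contents below it move up, and a new content takes rank $N$. The mean lifetime of a content is $L=N/p_c$.

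Let $G_N(y)$ be the piecewise linear function with $G_N(i)=f_1+\cdots+f_i$ for $i=0,\ldots,N$ and $G_N(y)=1$ for $y\ge N$. It is concave, and $G_N(yN)\to\min\{1,y\}^{1-v}$ uniformly in $y\geq 0$.

\subsection{Mobility and Content Request Model}
The cell $\sigma_t$ of a user follows a stationary irreducible Markov chain with transition matrix $\Pi$ and stationary law $\pi$. We assume that a user can stay in place and that moves can be reversed: $\Pi(s,s)>0$, and $\Pi(s,s')>0$ implies $\Pi(s',s)>0$.

In each slot, cell $s$ has a request with probability $p_s$. The request is for rank $i$ with probability $f_i$. Serving it by unicast takes a random energy $Q_s\in(0,E_p]$, where $E_p$ is the energy of a push. The population is large, in the sense that each request comes from a new user. The past trajectory of that user is a sample of the chain conditioned on being in cell $s$. All these draws are independent of each other and of the past.

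\subsection{Action and Energy Model of the SBSs}
In each slot an SBS sleeps, unicasts the requested content, or pushes one packet of $F$ bits. A push reaches all users then in the cell, and they may store it. The packet may be any function of the contents that have appeared so far, and the users know which function is used. A policy is \emph{uncoded} if every pushed packet is a content of the current list.

SBS $s$ harvests energy $A_{s,t}$ in slot $t$. The arrivals are bounded, i.i.d.\ over time with mean $a_s$, and independent of everything else. If the SBS holds energy $E_{s,t}$ and uses $U_{s,t}\le E_{s,t}$, then
\[
E_{s,t+1}=\min\{B_{\max},\,E_{s,t}-U_{s,t}+A_{s,t}\}.
\]
No energy passes between SBSs.

\subsection{Problem Formulation}
A request is a \emph{hit} if the content is a function of the packets that the user received in earlier slots. Otherwise it is a \emph{miss}, and a miss that is not served by unicast is \emph{blocked}. Thus push is purely proactive. Unlike \cite{gong}, we do not count the coincidence that a push serves the request of the same slot.

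A central controller chooses the actions and the encoding functions, possibly at random. It may use the whole history of energy arrivals, list updates and requests, including the current requests and the past trajectories of the users who made them. It does not know the trajectories of other users, and its decisions do not depend on the content bits. The blocking probability is
\begin{equation}
\Pb=\limsup_{K\to\infty}\frac1{SK}\sum_{t=1}^K\sum_{s=1}^S\Pr(\text{a request is blocked in cell $s$ in slot $t$}),
\end{equation}
and $P_N^*$ is its infimum over all policies.

All parameters other than $N$, $F$ and $B_{\max}$ are fixed. Constants, including those in $O(\cdot)$ and in the phrase ``for large $N$'', depend only on the fixed parameters unless stated otherwise.

\section{Optimal Policy with a Large Library}\label{sec:limit}

\subsection{Lower Bound for Arbitrary Codes}
Suppose that cell $s$ has miss probability $m$ and pushes in a fraction $\rho\le\rho_s^{\max}=\min\{1,a_s/E_p\}$ of the slots. Let $\phi(q)$ be the probability that a request of energy $q$ is unicast. The least blocking probability that the average energy and airtime allow is
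\begin{equation}\label{eq:b}
\begin{split}
b_s(m,\rho)=\min_{0\le\phi\le m}\quad&p_s\big(m-\E\phi(Q_s)\big)\\
\text{s.t.}\quad&p_s\E[Q_s\phi(Q_s)]+E_p\rho\le a_s,\qquad p_s\E\phi(Q_s)+\rho\le1 .
\end{split}
\end{equation}
The minimum is attained by serving the cheapest misses, up to an energy threshold.

As the value of a linear program, $b_s$ is jointly convex. It is nonnegative with $b_s(0,\rho)=0$, so it is nondecreasing in $m$. It is $1$-Lipschitz in $m$, because a feasible $\phi$ stays feasible when $m$ grows. It is convex and nondecreasing in $\rho$, and $\E\phi(Q_s)p_s$ is forced to zero as $\rho\uparrow\rho_s^{\max}$. Hence $b_s$ is continuous.

For a vector $\bm\rho$ with $0\le\rho_s\le\rho_s^{\max}$, put $\bar\rho=\sum_s\pi_s\rho_s$ and
\begin{equation}
\Phi_N(\bm\rho)=\frac1S\sum_sb_s\big(1-G_N(L\bar\rho),\rho_s\big),\qquad
\Phi(\bm\rho)=\frac1S\sum_sb_s\big(1-\min\{1,\bar\rho/p_c\}^{1-v},\rho_s\big).
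\end{equation}
Both functions are convex, and $\Phi_N\to\Phi$ uniformly. Let $P_N^\circ=\min\Phi_N$ and $P^\circ=\min\Phi$.

To analyze a policy, we follow a \emph{tagged user} whose trajectory $\sigma$ is independent of the network. Let $\omega$ collect the arrivals, updates, requests, actions and encoding functions. Entropies are computed over the content bits with $(\omega,\sigma)$ fixed. At the start of slot $t$, let $D_t$ be the set of contents in the list that this user can decode. Let $J_t$ be the mutual information between the contents in the list and the user's packets. For a horizon $K$ and a process $X_t$, write
\[
\av X=\frac1K\sum_{t\le K}\E X_t,\qquad \av X_s=\frac1K\sum_{t\le K}\E[X_t\mid\sigma_t=s].
\]
Let $\rho_s$ be the expected fraction of the first $K$ slots in which SBS $s$ pushes. Identifying contents with their ranks, the average miss probability in cell $s$ is $m_s=1-\av{\sum_{i\in D}f_i}_s$. Finally, define the finite mixing constant of the two-sided stationary chain
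\[
\tau=\max_s\sum_{n\ge1}\sum_{s'}\big|\Pr(\sigma_{-n}=s'\mid\sigma_0=s)-\pi_{s'}\big| .
\]

\begin{lemma}\label{lem:info}
For every policy and every $K$,
\[
\av{|D|}\le\av J\le L\bar\rho,\qquad \av{|D|}_s\le L\bar\rho+\tau,\qquad m_s\ge1-G_N(L\bar\rho+\tau).
\]
The average blocking probability over the first $K$ slots is at least $S^{-1}\sum_sb_s(m_s,\rho_s)$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:info}.\end{IEEEproof}

\subsection{Coded Threshold-based Policy}
Fix $\bm\rho$, and let $\phi_s$ attain the value of $b_s$ in $\Phi_N(\bm\rho)$. Set
\[
\epsilon=N^{-1/3},\qquad C=\big\lfloor(1-2\epsilon)\min\{N,L\bar\rho\}\big\rfloor,\qquad y_s=(1-\epsilon)p_s\E\phi_s(Q_s).
\]
A content is \emph{admitted} when it moves into the top $C$ ranks. Time is divided into epochs of $N$ slots. In each slot, SBS $s$ acts as follows.
\begin{enumerate}
\item A request with rank above $C$ and energy $q$ is selected for unicast with probability $(1-\epsilon)\phi_s(q)/(1-G_N(C))$.
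\item If no unicast is selected, a push is selected with probability $(1-\epsilon)\rho_s/(1-y_s)$. The packet is a uniformly random linear combination over $\mathrm{GF}(2^F)$ of all contents admitted so far in the epoch.
\item The selected action is carried out if the battery allows it. Otherwise the SBS sleeps.
\end{enumerate}
The constraints in \eqref{eq:b} ensure that these are valid probabilities. The code is a standard random linear streaming code; see, e.g., \cite{joshi}. The SBSs share only the content list and the clock, and each user stores $O(N)$ packets.

\begin{lemma}\label{lem:ach}
There is a constant $c_0$ with the following property. Suppose that
\begin{equation}\label{eq:res}
F\ge3\log_2N,\qquad B_{\max}\ge c_0N^{1/3}\ln N .
\end{equation}
Fix $r>0$. For large $N$, and every $\bm\rho$ with $\bar\rho\ge r$ or $\bm\rho=\bm0$, the policy has $\Pb\le\Phi_N(\bm\rho)+O(N^{-1/3})$. Here the constants may also depend on $r$.
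\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:ach}.\end{IEEEproof}

\begin{theorem}\label{thm:limit}
For all $F$ and all $B_{\max}\le\infty$, we have $P_N^*\ge P_N^\circ-G_N(\tau)$. If \eqref{eq:res} holds, then $P_N^*\to P^\circ$ as $N\to\infty$, and the coded threshold-based policy attains this limit.
\end{theorem}
\begin{IEEEproof}
Concavity gives $G_N(L\bar\rho+\tau)\le G_N(L\bar\rho)+G_N(\tau)$. The lower bound then follows from Lemma~\ref{lem:info}, since $b_s$ is nondecreasing and $1$-Lipschitz in $m$. We have $G_N(\tau)\to0$ and $P_N^\circ\to P^\circ$. For achievability, apply Lemma~\ref{lem:ach} to a minimizer of $\Phi$.
\end{IEEEproof}

\subsection{Energy Pooling}
The miss probability in $\Phi$ depends on the push rates only through $\bar\rho$. Energy spent on push is therefore shared by the whole network, and only unicast must be paid for locally.

Call the network \emph{symmetric} if $\pi$ is uniform and $p_s$ and the law of $Q_s$ do not depend on $s$. Let $\bar a$ be the mean of the $a_s$, and let $P^{(1)}$ be the value of $P^\circ$ for a single cell with harvest rate $\bar a$. In an optimal solution for that cell, let $e^\circ$ be the mean unicast energy per slot and $y^\circ$ the unicast rate.

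\begin{corollary}\label{cor:pool}
In a symmetric network $P^\circ\ge P^{(1)}$, with equality if
\begin{equation}\label{eq:range}
e^\circ\le a_s\le e^\circ+(1-y^\circ)E_p\quad\text{for all }s .
\end{equation}
The bound $\liminf_NP_N^*\ge P^{(1)}$ remains true if the SBSs can exchange energy without loss.
\end{corollary}
\begin{IEEEproof}
Averaging $(\phi_s,\rho_s)$ over the cells gives a feasible solution for the single cell with the same objective. Under \eqref{eq:range}, let every cell use the single-cell $\phi$. Cell $s$ can then push at rate $(a_s-e^\circ)/E_p$, and the mean of these rates is at least the single-cell push rate. With energy exchange, the proof of Lemma~\ref{lem:info} applies with $a_s$ replaced by the average energy that cell $s$ uses. The mean of these averages is at most $\bar a$.
\end{IEEEproof}

\section{Networks with Unequal Push Rates}\label{sec:unequal}
This section assumes that the energy is limited and unevenly distributed, in the following sense.

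\smallskip\noindent\textbf{Condition U.} $P^\circ>0$, and no minimizer of $\Phi$ has $\rho_1=\cdots=\rho_S$.\smallskip

For instance, the condition holds if $P^\circ>0$, some cell harvests nothing, and another cell harvests something. The only constant vector is then $\bm0$. It is not optimal, because a small push rate $r$ costs $O(r)$ and gains $\Omega(r^{1-v})$. Section~\ref{sec:num} gives an example in which every cell harvests.

\subsection{Structure of Near-Optimal Policies}
For a policy and a horizon $K$, put $C=\lfloor L\bar\rho\rfloor$. Let $M_t$ be the number of contents in the top $C$ ranks that are not in $D_t$.

\begin{lemma}\label{lem:near}
Under Condition U there are constants $c,\epsilon_0>0$ such that the following holds for large $N$. If $1/N\le\epsilon\le\epsilon_0$ and a policy has $\Pb\le P_N^\circ+\epsilon$, then for all sufficiently large $K$,
\begin{gather}
cN\le C\le(1-c)N,\qquad\max_s\rho_s-\min_s\rho_s\ge c,\label{eq:near1}\\
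\av{|D|}\ge L\bar\rho-O(\epsilon N),\qquad\av M=O(\sqrt\epsilon\,N).\label{eq:near2}
\end{gather}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:near}.\end{IEEEproof}

\subsection{Uncoded Push}
Without coding, the contents that a poor cell cannot afford to push are missed by a fixed fraction of the users.

\begin{theorem}\label{thm:uncoded}
Under Condition U there is a constant $c>0$ such that, for large $N$, all $F$ and all $B_{\max}\le\infty$, every uncoded policy has $\Pb\ge P^\circ+c$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:uncoded}.\end{IEEEproof}

\subsection{The Cube-Root Law}
The coded policy admits contents at a rate about $\epsilon$ below the rate at which users collect packets. A user then waits about $\epsilon^{-2}$ slots to decode, out of a lifetime of order $N$. The loss is of order $\epsilon+1/(N\epsilon^2)$, which is smallest at $\epsilon=N^{-1/3}$. To show that no code does better, we first study an erasure channel.

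Let $(W_i)_{i\in\cN}$ be finitely many independent variables of entropy $1$. Let $Y^0,X_1,\ldots,X_T$ be finite-valued variables jointly distributed with them, with $H(X_u)\le1$. A set $\cU\subseteq\{1,\ldots,T\}$ of slots is \emph{free}. Each other packet is either always received or never received. The erasure pattern $x$ is uniform on $\{0,1\}^{\cU}$, where $x_u=1$ means that $X_u$ is erased. Entropies are computed with $x$ fixed, and $\E$ averages over $x$.

Let $Y^t(x)$ consist of $Y^0$ and the $R_t(x)$ packets received in slots $1,\ldots,t$. Put $\cK_t(x)=\{i\in\cN:H(W_i\mid Y^t(x))=0\}$, and assume $\cK_0=\emptyset$. The \emph{lag} of the receiver is
\begin{equation}
\Gamma_t(x)=I_0+R_t(x)-|\cK_t(x)|\ \ge0,\qquad\text{where }I_0=I(W_\cN;Y^0).
\end{equation}

\begin{lemma}\label{lem:lag}
For every $\Delta\in(0,1]$ there are $\eta,c>0$, depending only on $\Delta$, such that the following holds. Let $T=nw$ with positive integers $n,w$, and let $|\cU|\ge\Delta T$. Suppose that, for some fixed set $\cB\subseteq\cN$,
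\begin{gather}
nI_0+\sum_{k=1}^n\E\Gamma_{kw}\le\eta T,\label{eq:H1}\\
\E|\cB\setminus\cK_T|+\E\big[I_0+R_T-|\cB\cap\cK_T|\big]\le\eta T.\label{eq:H2}
\end{gather}
Then $\E\Gamma_T\ge cT/\sqrt w$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lag}.\end{IEEEproof}

Hypothesis \eqref{eq:H2} says that the receiver ends up with nearly the same contents under most patterns, and wastes few packets on the way. For such a code, a lag much smaller than $w$ throughout forces a final lag of order $T/\sqrt w$. The lag must therefore reach order $T^{2/3}$. In the network, packets that have been received but not turned into decoded contents represent energy that produces no hits.

\begin{theorem}\label{thm:rate}
Under Condition U there are constants $c_1,c_2>0$ such that, for large $N$,
\begin{equation}
P_N^\circ+c_1N^{-1/3}\ \le\ P_N^*\ \le\ P_N^\circ+c_2N^{-1/3}.
\end{equation}
The lower bound holds for all $F$ and all $B_{\max}\le\infty$. The upper bound holds under \eqref{eq:res} and is attained by the coded threshold-based policy.
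\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:rate}.\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
We evaluate the limits for a symmetric network of ten cells. These are values of the convex program, not simulations. Let $v=1/2$, $p_c=0.3$, $p_s=0.8$ and $E_p=1$. Let $Q_s$ be uniform on $(0,1]$, which corresponds to uniformly placed users and pathloss exponent $2$. Nine cells harvest $0.05$ per slot and one harvests $0.8$, so $\bar a=0.125$.

For a single cell with unicast threshold $q$ and $m=1-\sqrt{\rho/0.3}$, the blocking probability is $0.8m(1-q)$ and the energy used is $\rho+0.4mq^2$. An interior optimum satisfies $\sqrt{\rho/0.3}=\frac43q(1-q/2)$. At harvest rate $0.125$ this gives $q=1/2$, $\rho=0.075$, $e^\circ=0.05$, $y^\circ=0.2$ and $P^{(1)}=0.2$. The interval in \eqref{eq:range} is $[0.05,0.85]$, so Corollary~\ref{cor:pool} applies.

\begin{center}
\begin{tabular}{lc}
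\hline
System & Limiting blocking probability\\
\hline
Best policy without push & $0.465$\\
Static users, best policy in each cell & $0.359$\\
Mobile users, coded push & $0.200$\\
Mobile users, coded push and a lossless grid & $0.200$\\
\hline
\end{tabular}
\end{center}

Condition U also holds. Pricing energy at $2$ shows that a constant vector with entries $\rho$ has
\[
\Phi\ge0.6\big(1-\sqrt{\rho/0.3}\big)+2\rho-0.25 .
\]
This exceeds $0.2$ on the whole feasible range $\rho\le0.05$. Hence Theorems~\ref{thm:uncoded} and~\ref{thm:rate} apply to this network.

\section{Conclusion}\label{sec:concl}
We determined the limiting blocking probability of cooperative push with untracked mobile users, over all codes, for Zipf exponents in $(0,1)$. In a symmetric network with harvest rates in the interval \eqref{eq:range}, the users' storage does the work of a power grid. Under Condition U, coding is necessary to reach the limit, and the loss relative to the finite-$N$ program is $\Theta(N^{-1/3})$. We have not determined the constant in this law, and the one in our lower bound is very small. The rate of convergence remains open when equal push rates are optimal, when $v\ge1$, and when the network can track a finite population of users.

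\appendices

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
Independence of the contents gives $|D_t|\le J_t$. Let $W_1,\ldots,W_N$ be the contents in the list, and let $W_{-i}$ denote all of them except $W_i$. For any $Y$,
\[
\sum_i\big[I(W_1^N;Y)-I(W_{-i};Y)\big]=\sum_iI(W_i;Y\mid W_{-i})\ge\sum_iI(W_i;Y\mid W_1^{i-1})=I(W_1^N;Y).
\]
This is a form of Han's inequality \cite{han}. A received packet raises the information about the list by at most $1$. The content that leaves is chosen independently of the past, and the new content is independent of all earlier contents and packets. So the update multiplies the expected information by at most $1-1/L$.

Let $\rho_s(u)$ be the probability that SBS $s$ pushes in slot $u$. Since $\sigma$ is independent of $\omega$, induction gives
\[
\E[J_t\mid\sigma]\le\sum_{u<t}(1-1/L)^{t-u}\rho_{\sigma_u}(u).
\]
Averaging over $\sigma$ and $t\le K$ yields $\av J\le L\bar\rho$. Conditioning on $\sigma_t=s$ changes the mean of the right side by at most $\tau$, so $\av J_s\le L\bar\rho+\tau$. The bound on $m_s$ follows from $\sum_{i\in D_t}f_i\le G_N(|D_t|)$ and Jensen's inequality.

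Finally, let $\phi_s(q)$ be the time-averaged probability that a request of energy $q$ in cell $s$ is a miss served by unicast. The energy of a request is independent of whether it misses, so $\phi_s\le m_s$. The battery starts empty and there is one action per slot, so $\phi_s$ satisfies both constraints in \eqref{eq:b}. The average blocking probability of the cell is $p_s(m_s-\E\phi_s(Q_s))\ge b_s(m_s,\rho_s)$.

\section{Proof of Lemma~\ref{lem:ach}}\label{app:ach}
The selections in each cell are i.i.d.\ over time, and independent of the list updates and of $\sigma$. A unicast is selected with probability $y_s$ and a push with probability $(1-\epsilon)\rho_s$.

\emph{Energy shortage.} If $a_s=0$, nothing is ever selected. Otherwise the selected energy $\hat U_t$ is bounded and has mean at most $(1-\epsilon)a_s$. We may assume $B_{\max}=c_0N^{1/3}\ln N$, since extra capacity can be left unused. The deficit $d_t=B_{\max}-E_{s,t}$ satisfies $d_{t+1}\le(d_t+\hat U_t-A_{s,t})^+$. By Hoeffding's lemma, $\E e^{\theta(\hat U_t-A_{s,t})}\le1$ for $\theta=c\epsilon$ with a suitable constant $c>0$. The standard tail bound for this Lindley recursion gives
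\[
\limsup_t\Pr(E_{s,t}<E_p)\le e^{-\theta(B_{\max}-E_p)}.
\]
For a large enough $c_0$ this is at most $N^{-3}$.

\emph{Ranks above $C$.} These contents have never been admitted, so requests for them always miss. By concavity, $G_N(C)\ge G_N(L\bar\rho)-O(\epsilon)$. Their blocking probability in cell $s$ is therefore at most
\[
p_s\big(1-G_N(C)\big)-y_s+N^{-3}\le b_s\big(1-G_N(L\bar\rho),\rho_s\big)+O(\epsilon).
\]
This proves the lemma for $\bm\rho=\bm0$. Now let $\bar\rho\ge r$, so that $C=\Theta(N)$. It remains to show that the top $C$ contents that the tagged user cannot decode have long-run mean popularity $O(\epsilon)$. Conditioning on the user's cell multiplies this by at most $1/\min_s\pi_s$.

\emph{Decoding delay.} Let $\alpha_u$ indicate an admission at the end of slot $u$. These indicators are i.i.d.\ with mean $C/L$. Let $\zeta_u$ indicate that SBS $\sigma_u$ selects a push. Then $\delta=\E(\zeta_u-\alpha_u)\ge\epsilon r$. Within an epoch, let $q_u$ be the number of contents admitted by the end of slot $u$, minus the rank of the user's linear system. Set $q=0$ at the start of the epoch.

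Call an epoch \emph{bad} if some SBS has an energy shortage, or if the user receives a linearly dependent packet in a slot $u$ with $q_{u-1}>0$. A late epoch is bad with probability $O(N^{-2})$, because $N2^{-F}\le N^{-2}$. In any other epoch, $q_u=(q_{u-1}-\zeta_u)^++\alpha_u$.

Let $t-n$ be the last time up to $t$ at which $q=0$. The user can decode all contents of the epoch admitted by then. The later ones, if still in the list, lie within the last $n$ of the top $C$ ranks. The recursion shows that
\[
\Sigma_n:=\sum_{u=t-n+1}^t(\alpha_u-\zeta_u)\ge0 .
\]
Hence $n\le n^*:=\max\{j\le t:\Sigma_j\ge0\}$.

The time-reversed mobility chain is finite and irreducible. Solving its Poisson equation for the function $s\mapsto(1-\epsilon)\rho_s$ gives $\Sigma_j=\mathsf M_j-\delta j+O(1)$. Here $\mathsf M$ is a martingale that starts at zero and has increments bounded by a constant $b$. The maximal inequality for the supermartingale $\exp(\delta\mathsf M_j/b^2-\delta^2j/(2b^2))$ gives
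\[
\Pr(n^*\ge j)=O\big(e^{-\delta^2j/(2b^2)}\big).
\]
Put $V_t=N$ in a bad epoch and $V_t=n^*$ otherwise. Then $\E V_t=O(\epsilon^{-2})$ in late epochs. At the end of slot $t$, the undecoded contents of the current epoch lie within the last $V_t$ of the top $C$ ranks. Their total popularity is at most $V_t/C$.

\emph{Contents left undecoded at the end of an epoch.} Let $\Psi_i$ be the expected popularity of a content now at rank $i$, summed over its remaining lifetime. The content stays at this rank for $L/i$ slots on average. It then leaves with probability $1/i$, and otherwise moves up. So $\Psi_i=Lf_i/i+(1-1/i)\Psi_{i-1}$, which gives $\Psi_i=LG_N(i)/i$.

This sequence is nonincreasing. Also $G_N(i)\le(i/N)^{1-v}/(1-v)$, so $\sum_{i\le C}\Psi_i=O(L)$. If an epoch ends at slot $t$, its undecoded contents therefore cost $O(L\,\E V_t/C)=O(\epsilon^{-2})$ in total. This happens once every $N$ slots. The initial top $C$ contents have a finite total cost. The long-run mean is thus $O(1/(N\epsilon^2))=O(\epsilon)$.

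\section{Proof of Lemma~\ref{lem:near}}\label{app:near}
For large $K$, Lemma~\ref{lem:info} gives
\begin{equation}\label{eq:sumb}
\frac1S\sum_sb_s(m_s,\rho_s)\le P_N^\circ+2\epsilon,\qquad m_s\ge\underline m:=1-G_N(L\bar\rho+\tau).
\end{equation}
Hence $\Phi(\bm\rho)\le P^\circ+2\epsilon+o(1)$ as $N\to\infty$. By compactness, $\bm\rho$ is as close as we wish to the set of minimizers of $\Phi$ when $\epsilon_0$ is small and $N$ is large. That set is compact. On it the entries are unequal, so $\bar\rho>0$, and $P^\circ>0$ forces $\bar\rho<p_c$. This proves \eqref{eq:near1}.

It follows that $f_C=\Theta(1/N)$ and $S^{-1}\sum_sb_s(\underline m,\rho_s)\ge P_N^\circ-O(1/N)$. In particular, some cell $s$ has $b_s(\underline m,\rho_s)\ge P^\circ/2$. For this cell, convexity and $b_s(0,\rho_s)=0$ give
\[
b_s(m_s,\rho_s)-b_s(\underline m,\rho_s)\ge(m_s-\underline m)P^\circ/2 .
\]
The corresponding differences in the other cells are nonnegative. By \eqref{eq:sumb}, $m_s\le\underline m+O(\epsilon)$, and so $\av{\sum_{i\in D}f_i}_s\ge G_N(C)-O(\epsilon)$.

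Since $f_i-f_{i+1}\ge v(1-v)/N^2$ for $i<N$, we have
\begin{align*}
G_N(C)-\sum_{i\in D_t}f_i&=f_C(C-|D_t|)+\sum_{i\in D_t\triangle\{1,\ldots,C\}}|f_i-f_C|\\
&\ge f_C(C-|D_t|)+\frac{v(1-v)}{2N^2}M_t(M_t-1).
\end{align*}
Lemma~\ref{lem:info} gives $\av{C-|D|}_s\ge-\tau-1$. Therefore $\av{C-|D|}_s=O(\epsilon N)$ and, by Jensen's inequality, $\av M_s=O(\sqrt\epsilon\,N)$.

We now remove the conditioning on the cell. Let $X_t$ be either $N-|D_t|$ or $M_t$. Then $0\le X_t\le N$ and $X_{t+1}\le X_t+1$. Let $\ell_t$ be the time from $t$ to the next visit to $s$. Splitting time at these visits gives
\[
\sum_{t\le K}X_t\le N(1+\ell_1)+\sum_{t\le K}\mathbf 1\{\sigma_t=s\}\,(\ell_tX_t+\ell_t^2).
\]
Given $\sigma_t=s$, the return time $\ell_t$ is independent of $X_t$. It has mean $1/\pi_s$ and finite variance. Thus $\av X\le\av X_s+O(1)+O(N/K)$, which proves \eqref{eq:near2}.

\section{Proof of Theorem~\ref{thm:uncoded}}\label{app:uncoded}
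Suppose that an uncoded policy has $\Pb\le P_N^\circ+\epsilon$ for a constant $\epsilon\le\epsilon_0$, and apply Lemma~\ref{lem:near}. Let $s_0$ be a cell with the smallest push rate. By \eqref{eq:near1}, $\bar\rho-\rho_{s_0}\ge c'$ for a constant $c'>0$.

A pushed content remains in the list for at most $L$ further slots on average. So the time-averaged number of past pushes of contents now in the list is at most $SL$. The number made by $s_0$ is at most $L\rho_{s_0}$. Take $k=\lceil2S/c'\rceil$. On average, at least
\[
C-L\rho_{s_0}-SL/k\ge c'L/2-1
\]
of the top $C$ contents have never been pushed by $s_0$ and have been pushed at most $k$ times in total.

The tagged user lacks such a content if it was in $s_0$ at each of those times. This has probability at least $\theta^k$, where $\theta=\inf_{j\ge0}\Pi^j(s_0,s_0)$ satisfies $0<\theta\le\pi_{s_0}$. Hence $\av M\ge\theta^k(c'L/2-1)$. For a small enough constant $\epsilon$, this contradicts \eqref{eq:near2}. The theorem follows because $P_N^\circ\to P^\circ$.

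\section{Proof of Lemma~\ref{lem:lag}}\label{app:lag}
We use the following result. Here $x\wedge x'$ is the coordinatewise AND.

\smallskip\noindent\emph{AND testing} \cite[Theorem~1.1]{flmm}. \emph{For every $\gamma>0$ there is $\delta>0$, independent of $d$, with the following property. Suppose that $h:\{0,1\}^d\to\{0,1\}$ satisfies $h(x\wedge x')=h(x)h(x')$ with probability at least $1-\delta$ for independent uniform $x,x'$. Then $h$ agrees with a constant, or with the AND of a set of coordinates, on all but a fraction $\gamma$ of the inputs.}\smallskip

Let $\mathsf h$ be the binary entropy in nats. Choose $\beta=\frac34\,2^{-j}$, with an integer $j\ge1$ so large that
\begin{equation}\label{eq:beta}
8\big(6\beta+2\mathsf h(\beta)\big)\le\Delta/2 .
\end{equation}
Put $\gamma=\beta/12$ and take the corresponding $\delta$. Choose $\eta>0$ with $\eta\le\gamma\beta/4$ and $(1/\beta+2/\delta+2)\eta\le\beta$.

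\subsection{Entropy Inequalities}
The \emph{waste} $Z_t=R_t-H(Y^t\mid Y^0)$ is nonnegative and nondecreasing in $t$. We have
\[
|\cK_t|+I(W_{\cN\setminus\cK_t};Y^t)=I(W_\cN;Y^t)\le I_0+H(Y^t\mid Y^0),
\]
and hence
\begin{equation}\label{eq:F1}
Z_t+I(W_{\cN\setminus\cK_t};Y^t)\le\Gamma_t .
\end{equation}
Also, since $Y^t$ determines $W_{\cK_t}$,
\begin{equation}\label{eq:F2}
H(Y^t\mid Y^0,W_{\cK_t})=H(Y^t\mid Y^0)-H(W_{\cK_t}\mid Y^0)\le\Gamma_t .
\end{equation}
The pattern $x\wedge x'$ receives the packets of both $x$ and $x'$. Put $\cK=\cK_t(x)\cup\cK_t(x')$ and $\cS=\cK_t(x\wedge x')\setminus\cK$. Then $|\cS|=I(W_\cS;Y^t(x),Y^t(x')\mid W_\cK)$. The chain rule and \eqref{eq:F2} give
\begin{equation}\label{eq:F3}
|\cS|\le I_0+\Gamma_t(x)+\Gamma_t(x').
\end{equation}

Window $k$ consists of the slots $(k-1)w+1,\ldots,kw$. From now on, a subscript $(k)$ refers to time $kw$; for example, $Y_{(k)}=Y^{kw}$. Since $\Gamma_0=I_0$, hypothesis \eqref{eq:H1} implies $\sum_{k=1}^n\E\Gamma_{(k-1)}\le\eta T$. Hypothesis \eqref{eq:H2} implies $\E R_T\le|\cB|+\eta T$. Together with $|\cK_T|\le I_0+T$, the hypotheses also give $|\cB|\le2T$.

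\subsection{From Influence to Waste}
Let $z_k=Z_{(k)}-Z_{(k-1)}\ge0$. For a free slot $u\le kw$, let $\partial_uz_k$ be the value of $z_k$ with $u$ received minus its value with $u$ erased. Let $\iota_{u,k}$ be $H(X_u\mid Y_{(k)})$, evaluated with $u$ erased. Then
\begin{equation}\label{eq:der}
\partial_uz_k=\begin{cases}1-\iota_{u,k},&u\text{ in window }k,\\ \iota_{u,k-1}-\iota_{u,k},&u\le(k-1)w.\end{cases}
\end{equation}
In both cases $0\le\partial_uz_k\le1$.

We claim that it suffices to find sets $\cJ_k\subseteq\cU\cap\{1,\ldots,kw\}$ such that
\begin{equation}\label{eq:goal}
|\cJ_k|\le\kappa_1w,\qquad\sum_k\sum_{u\in\cJ_k}\E\,\partial_uz_k\ge\kappa_2T,
\end{equation}
where $\kappa_1,\kappa_2>0$ depend only on $\Delta$.

To see this, fix $k$ and the bits outside $\cJ_k$, and average over the remaining $d=|\cJ_k|$ bits. Put $g=z_k-\E z_k$ and $\chi=\sum_{u\in\cJ_k}(1-2x_u)$. Then $\sum_u\E\partial_uz_k=2\E[g\chi]$. We have $\E|g|\le2\E z_k$ and $\E\chi^4\le3d^2$, and the Efron--Stein inequality gives $\E g^2\le d/4$. By H\"older's inequality,
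\[
\Big(\sum_{u\in\cJ_k}\E\partial_uz_k\Big)^2\le4\,\E|g|\,(\E g^2)^{1/2}(\E\chi^4)^{1/2}\le7d^{3/2}\,\E z_k .
\]
By Jensen's inequality, the bound persists when the other bits are averaged as well. Now sum over $k$ and use the Cauchy--Schwarz inequality and \eqref{eq:F1}:
\[
\E\Gamma_T\ge\sum_k\E z_k\ge\frac{(\kappa_2T)^2}{7n(\kappa_1w)^{3/2}}=\frac{\kappa_2^2}{7\kappa_1^{3/2}}\cdot\frac T{\sqrt w}.
\]
This proves the claim.

\subsection{Fast and Slow Contents}
Let $h_{i,k}(x)=\mathbf 1\{i\notin\cK_{(k)}(x)\}$, regarded as a function of the bits $u\le kw$. Its mean $\mu_{i,k}$ is nonincreasing in $k$, and $\mu_{i,0}=1$. We always have $h_{i,k}(x\wedge x')\le h_{i,k}(x)h_{i,k}(x')$. By \eqref{eq:F3} and \eqref{eq:H1}, the probabilities of strict inequality sum to at most $2\eta T$ over all $i$ and $k$.

Call $i\in\cB$ \emph{regular} if $\mu_{i,n}\le\beta$ and, for every $k$, strict inequality has probability at most $\delta$. By \eqref{eq:H2} and Markov's inequality, at most $(1/\beta+2/\delta)\eta T$ members of $\cB$ are not regular. For a regular $i$, let $k(i)$ be the first $k$ with $\mu_{i,k}\le\beta$. Call $i$ \emph{fast} if $\mu_{i,k(i)-1}\ge1-\gamma$, and \emph{slow} otherwise. We prove \eqref{eq:goal} in two cases.

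\subsection{Case 1: At Least $\beta T$ Contents Are Slow}
Let $i$ be slow and $k=k(i)$, so that $\beta<\mu_{i,k-1}<1-\gamma$. The function $h_{i,k-1}$ cannot be $\gamma$-close to a constant. By AND testing, it is $\gamma$-close to the AND of a nonempty set of coordinates. The mean of this AND is a power of $1/2$ that exceeds $\beta-\gamma>2\beta/3$, so it is at least $4\beta/3$. Therefore
\[
\Pr(h_{i,k-1}=1,\ h_{i,k}=0)\ge4\beta/3-\gamma-\beta=3\gamma .
\]
Let $u(i)\le(k-1)w$ be one coordinate of the AND. Then $\Pr(x_{u(i)}=0,\ h_{i,k-1}=1)\le\gamma$. Using this bound once for $x$, and once for $x$ with that bit flipped, we find that the following event $\mathcal E_i$ has probability at least $\gamma$:
\begin{quote}
Packet $u(i)$ is erased. Content $i$ is not decodable from $Y_{(k-1)}$. It is decodable from $(Y_{(k-1)},X_{u(i)})$, and also from $Y_{(k)}$.
\end{quote}

Fix $x$, $k$ and $u$. Let $\cS_u$ be the set of slow $i$ with $k(i)=k$, $u(i)=u$ and $x\in\mathcal E_i$. If $\cS_u$ is nonempty, then \eqref{eq:der} gives
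\begin{align*}
\partial_uz_k&=H(X_u\mid Y_{(k-1)})-H(X_u\mid Y_{(k)})\ \ge\ I(X_u;W_{\cS_u}\mid Y_{(k-1)})\\
&=H(W_{\cS_u}\mid Y_{(k-1)})=|\cS_u|-I(W_{\cS_u};Y_{(k-1)}).
\end{align*}
The resulting bound is trivial if $\cS_u$ is empty. The sets $\cS_u$ are disjoint subsets of $\cN\setminus\cK_{(k-1)}$, and the contents are independent. So by \eqref{eq:F1}, the subtracted terms sum over $u$ to at most $\Gamma_{(k-1)}$.

Let $\nu_k$ be the number of slow contents with $k(i)=k$, and let $\cJ_k$ be the set of their slots $u(i)$. We have shown that
\[
\sum_{u\in\cJ_k}\E\partial_uz_k\ge\gamma\nu_k-\E\Gamma_{(k-1)}.
\]
Moreover, $\Gamma_{(k)}\ge0$ implies
\[
\gamma\nu_k\le\E|\cK_{(k)}\setminus\cK_{(k-1)}|\le w+\E\Gamma_{(k-1)}.
\]
Replace $\cJ_k$ by the empty set whenever $\E\Gamma_{(k-1)}>w$; for such $k$ we have $\gamma\nu_k\le2\E\Gamma_{(k-1)}$. Then every $k$ satisfies
\[
|\cJ_k|\le2w/\gamma,\qquad\sum_{u\in\cJ_k}\E\partial_uz_k\ge\gamma\nu_k-2\E\Gamma_{(k-1)} .
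\]
The sum over $k$ is at least $(\gamma\beta-2\eta)T\ge\gamma\beta T/2$. This is \eqref{eq:goal}.

\subsection{Case 2: Fewer Than $\beta T$ Contents Are Slow}
Let $\cJ_k$ be the set of free slots in window $k$. Let $\cF_k$ be the set of fast contents with $k(i)=k$, and put $\cV_k(x)=\cF_k\cap\cK_{(k)}(x)$. The random set $\cV_k$ has a short description, and its contents explain almost all packets received in the window. We deduce that they also explain almost all erased ones. This step adapts the Occam argument of learning theory \cite{occam}.

Each member of $\cF_k$ is absent from $\cV_k$ with probability at most $\beta$. So the entropy $e_k$ of the random set $\cV_k$, in nats, satisfies $\sum_ke_k\le2T\mathsf h(\beta)$.

Put $\Lambda_k=H(Y_{(k)}\mid Y_{(k-1)},W_{\cV_k})$. By \eqref{eq:F1},
\[
\Lambda_k=H(Y_{(k)}\mid Y_{(k-1)})-H(W_{\cV_k}\mid Y_{(k-1)})\le R_{(k)}-R_{(k-1)}-|\cV_k\setminus\cK_{(k-1)}|+\Gamma_{(k-1)}.
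\]
We have $\E|\cV_k\setminus\cK_{(k-1)}|\ge(1-2\beta)|\cF_k|$, and
\[
|\cB|-\beta T-(1/\beta+2/\delta)\eta T\le\sum_k|\cF_k|\le2T .
\]
With $\E R_T\le|\cB|+\eta T$, these bounds give
\begin{equation}\label{eq:resid}
\sum_k\E\Lambda_k\le5\beta T+(1/\beta+2/\delta+2)\eta T\le6\beta T .
\end{equation}

For a fixed set $\cV\subseteq\cF_k$ and $u\in\cJ_k$, define
\[
g_u^\cV(x)=H(X_u\mid Y^{u-1}(x),W_\cV),\qquad\Xi_\cV(x)=\sum_{u\in\cJ_k}\Big(\frac14-(1-x_u)\Big)g_u^\cV(x).
\]
The number $g_u^\cV\in[0,1]$ depends only on the bits before $u$. Since $(e^{g/4}+e^{-3g/4})/2\le1$ for $g\in[0,1]$, averaging the bits from last to first gives $\E e^{\Xi_\cV}\le1$. Let $p(\cV)=\Pr(\cV_k=\cV)$. Then
\[
\E\big[p(\cV_k)e^{\Xi_{\cV_k}}\big]\le\sum_\cV p(\cV)\,\E e^{\Xi_\cV}\le1 .
\]
By Jensen's inequality, $\E\,\Xi_{\cV_k}\le e_k$.

Now take $\cV=\cV_k(x)$. The chain rule gives $\sum_u(1-x_u)g_u^\cV\le\Lambda_k$. Since $Y_{(k)}$ determines both $Y^{u-1}$ and $W_\cV$, we also have $g_u^\cV\ge H(X_u\mid Y_{(k)})=x_u\iota_{u,k}$. As $\iota_{u,k}$ does not depend on $x_u$, it follows that
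\[
\frac18\sum_{u\in\cJ_k}\E\iota_{u,k}\le\E\Lambda_k+e_k .
\]
By \eqref{eq:resid} and \eqref{eq:beta}, $\sum_k\sum_{u\in\cJ_k}\E\iota_{u,k}\le\Delta T/2$. Then \eqref{eq:der} and $|\cU|\ge\Delta T$ give \eqref{eq:goal} with $\kappa_1=1$ and $\kappa_2=\Delta/2$. The lemma is proved.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
The minimizers of $\Phi_N$ approach those of $\Phi$, so under Condition U their $\bar\rho$ is bounded away from zero. The upper bound follows from Lemma~\ref{lem:ach}.

For the lower bound, suppose that a policy has $\Pb\le P_N^\circ+\epsilon$, where $\epsilon=\kappa N^{-1/3}$. Lemma~\ref{lem:near} applies for large $N$. We show that the constant $\kappa$ cannot be arbitrarily small. For a constant $\lambda$ to be chosen, set
\[
w=\lceil\lambda\epsilon N\rceil,\qquad n=\lfloor N/w\rfloor,\qquad T=nw\in[N/2,N].
\]
The constants in $O(\cdot)$ below do not depend on $\kappa$ or $\lambda$.

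Choose $t_0$ uniformly from $\{1,\ldots,K\}$, independently of everything else. We observe the tagged user during the $T$ slots that start at $t_0$, numbered $1,\ldots,T$. Shifting a time average by at most $N$ slots causes an error that vanishes as $K\to\infty$. We take $K$ so large that these errors are absorbed in the $O(\cdot)$ terms.

Let $Y^0$ consist of the packets received before $t_0$. Let $\cN$ consist of the contents in the list at $t_0$ that are not in $D_{t_0}$, together with those that appear during the observation. Let $\cB$ be the set of members of $\cN$ that move into the top $C$ ranks during the observation. Define $I_0$, $R_t$, $\cK_t$ and $\Gamma_t$ as in Lemma~\ref{lem:lag}. Note that $\cK_t$ includes decodable contents that have left the list. Until further notice, $\E$ averages over $\omega$, $\sigma$ and $t_0$.

\emph{The lag is small.} We have $I_0=J_{t_0}-|D_{t_0}|$, so $\E I_0=O(\epsilon N)$ by Lemmas~\ref{lem:info} and~\ref{lem:near}. Also $\E R_t=t\bar\rho+O(1)$. In slot $u$ of the network, a member of $D_u$ leaves the list with conditional probability $|D_u|/L$. The size $|\cK_t|$ is at least $|D_{t_0+t}|-|D_{t_0}|$ plus the number of such departures in the first $t$ observed slots. Therefore
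\[
\E|\cK_t|\ge t\av{|D|}/L-O(1)\ge t\bar\rho-O(\epsilon N).
\]
We conclude that
\begin{equation}\label{eq:lagsmall}
\E\Gamma_t=O(\epsilon N)\qquad\text{for all }t\le T .
\end{equation}
In particular, the left side of \eqref{eq:H1} has mean $O(n\epsilon N)=O(T/\lambda)$.

\emph{Almost all of $\cB$ is decoded.} On average $TC/L$ contents move into the top $C$ ranks during the observation. Such a content lies outside $\cN$ only if it belongs to $D_{t_0}$ and had rank above $C$ at $t_0$. There are $|D_{t_0}|-C+M_{t_0}$ contents of that kind. Using $\av{|D|}\le C+1$ and \eqref{eq:near2}, we get
\[
\E|\cB|\ge T\bar\rho-O(\sqrt\epsilon\,N).
\]
A member of $\cB\setminus\cK_T$ is either counted in $M_{t_0+T}$, or left the top $C$ ranks while undecoded. Hence
\[
\E|\cB\setminus\cK_T|\le(1+T/L)\av M+O(1)=O(\sqrt\epsilon\,N).
\]
So the left side of \eqref{eq:H2} has mean $O(\sqrt\epsilon\,T)$.

\emph{The trajectory contains an erasure channel.} By \eqref{eq:near1} and irreducibility, there are adjacent cells $s_0,s_1$ with $\rho_{s_1}-\rho_{s_0}\ge c/S$. Call an even-numbered observed slot \emph{eligible} if SBS $s_1$ pushes in it, SBS $s_0$ does not, and the user is in $s_0$ in both neighboring slots.

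Condition on $\omega$, on $t_0$, and on the user's position in all slots other than the even-numbered observed ones. The remaining positions are independent by the Markov property. In an eligible slot, each of $s_0$ and $s_1$ has conditional probability at least
\[
\theta=\min\{\Pi(s_0,s_0)^2,\ \Pi(s_0,s_1)\Pi(s_1,s_0)\}>0 .
\]
We may therefore generate the position in such a slot in two steps. With probability $2\theta$, declare the slot free and choose between $s_0$ and $s_1$ by a fair coin. Otherwise, draw the position from the residual distribution.

Let $\cU$ be the set of free slots, and let $\mathcal G$ denote $\omega$, $t_0$, $\cU$ and all positions outside $\cU$. Given $\mathcal G$, the sets $\cN$ and $\cB$ and all encoding functions are fixed. The packet of $s_1$ in each free slot is erased by an independent fair coin. This is the setting of Lemma~\ref{lem:lag}. Moreover,
\[
\E|\cU|\ge2\theta\,\pi_{s_0}\Pi^2(s_0,s_0)\lfloor T/2\rfloor(\rho_{s_1}-\rho_{s_0})-O(1)\ge2\Delta T
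\]
for a constant $\Delta>0$. Since $|\cU|\le T$, we have $\Pr(|\cU|\ge\Delta T)\ge\Delta$.

\emph{Applying the lemma.} Consider the left sides of \eqref{eq:H1} and \eqref{eq:H2}, and $\E\Gamma_T$, all computed given $\mathcal G$. These three quantities are nonnegative. By Markov's inequality, each exceeds $4/\Delta$ times its mean with probability at most $\Delta/4$. So there is a value of $\mathcal G$ for which $|\cU|\ge\Delta T$ and the three quantities are $O(T/\lambda)$, $O(\sqrt\epsilon\,T)$ and $O(\epsilon N)$, respectively.

Take $\eta$ from Lemma~\ref{lem:lag}, and fix $\lambda$ so large that \eqref{eq:H1} holds. For large $N$, \eqref{eq:H2} holds too. The lemma gives
\[
O(\epsilon N)\ \ge\ \frac{cT}{\sqrt w}\ \ge\ \frac{cN}{2\sqrt{2\lambda\epsilon N}} .
\]
Thus $\epsilon^3N=\kappa^3$ is bounded below by a positive constant. Any $c_1$ smaller than the resulting bound on $\kappa$ satisfies the theorem.

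\end{document}
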